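# The Running Time of Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Bezem showed how to execute first-order formulas with arrays and bounded quantifiers as recursion-free programs. We prove unconditional lower bounds on the running time of such programs. The bounds hold for every formula and every choice of built-in functions, provided that the program keeps only $n^{o(1)}$ bits in its variables and auxiliary arrays.

For conjunctive queries over distinct random arrays, with a regular built-in constraint and scarce solutions, we determine the least expected running time up to a factor $n^{o(1)}$. It is the time of plain backtracking in the best order of the conjuncts. Under the same memory restriction, modular $k$-SUM and $k$-clique need time $n^{k-o(1)}$ for each fixed $k$, and element distinctness needs time $n^{2-o(1)}$ even with randomization. Some queries that take linear time with larger auxiliary arrays need polynomial time of arbitrarily high degree without them.

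## 1 Introduction

### 1.1 Declarative Programming and Efficiency

In the approach of Apt and Bezem (1999) a first-order formula is run as it stands. Conjunction is sequencing, disjunction creates a choice point, an equation either tests or assigns, and bounded quantifiers are loops. There is no recursion, no constraint store and no destructive assignment. In return, a program can be verified by reading it as a formula.

Their aim was to see how far one can get with so little, and they argue by examples that the language is realistic. Part of this question concerns efficiency. A specification has infinitely many equivalent forms, whose running times differ widely. A programmer may reorder conjuncts, add redundant tests, nest negations, hash with built-in arithmetic, or introduce auxiliary arrays. Which of these devices help, and how fast is the fastest form?

### 1.2 Backtracking as an Optimal Algorithm

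Call a program *lean* if on inputs of size $n$ its variables and auxiliary arrays hold $n^{o(1)}$ bits at any moment. The input and the backtracking stack are not counted. Every formula without auxiliary arrays whose built-in functions grow polynomially is lean.

We prove the following about lean programs. Their built-in functions and predicates are arbitrary and cost one step.

- **Ordering the conjuncts is the only optimization that matters** for conjunctive queries over distinct random arrays, when the built-in constraint is regular and solutions are scarce (Definitions 5 and 6). No lean program beats the best backtracking order by more than a factor $n^{o(1)}$ in expected time (Theorem 2).
- **Generate and test is optimal** for modular $k$-SUM and for $k$-clique. For fixed $k$, both need time $n^{k-o(1)}$ (Corollaries 1 and 2).
- **Destructive assignment saves a polynomial factor.** Element distinctness needs time $n^{2-o(1)}$, even with random bits (Corollary 3). Known randomized imperative programs with polylogarithmic memory take time $n^{3/2+o(1)}$.
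- **Auxiliary arrays save an arbitrary polynomial factor.** Some tree-shaped queries take time $O(n^2)$ with large auxiliary arrays, while the exponent for lean programs is as large as we please (Corollary 4).

All four statements follow from one general inequality, Theorem 1.

### 1.3 The Idea of the Proof

The formula

$$\forall i\in[1..n]\ \forall j\in[1..i-1]\ \neg(a[i]=a[j])$$

tests in quadratic time that the entries of $a$ are distinct. The formula

$$\forall i\in[1..n]\ \ b[a[i]]=i$$

does so in linear time, but it fills $n$ entries of an auxiliary array $b$.

Informally, no lean formula can match the second program for the following reason. Take a random array and write the same random value into two random positions. Either change alone leaves the array random, and only both together alter the result. So the program must read one of the two positions in a state whose occurrence depends on the other.

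Whether a lean program reaches a given state is decided by a circuit of constant depth. On a random input such a circuit is sensitive to few positions. Each step therefore takes care of few pairs of positions, and about $n^2$ steps are needed. With $m$ changes instead of two, the argument extracts from the program an *order* in which it deals with them. This is why the best order of the conjuncts appears in the answer.

### 1.4 Plan of the Paper

Section 2 recalls the computation mechanism and defines its cost. Section 3 states the two theorems, and Section 4 applies them to specific problems. Section 5 compares the results with earlier work. Section 6 gives the example that measures the power of auxiliary arrays, and Section 7 lists open questions. The theorems are proved in the Appendix, where the only result used without proof is Håstad's switching lemma.

## 2 Computation Mechanism and Its Cost

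We use the language of Apt and Bezem with arrays and bounded quantifiers. Non-recursive procedures are removed by unfolding. The domain is the set of integers, and the interpretation of the function and predicate symbols is arbitrary. We write $[m]$ for $\{1,\dots,m\}$.

**Definition 1 (program, input, store).** A *program* is a formula with a distinguished variable $n$ and distinguished *input arrays*. Its other arrays are *auxiliary*.

Fix a constant $\kappa$. For each $n\ge4$ the input arrays have at most $n^\kappa$ entries, called *cells*, and each cell has a set of possible values within $[0..n^\kappa]$. An *input* of size $n$ gives every cell a value. Reading an input array outside its range yields $0$.

A *store* is a valuation of variables and of entries of auxiliary arrays. ⊠

The next definition lists, from left to right, the leaves of the computation tree other than the failure leaves. The value of a bound variable is deleted when its scope is left.

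**Definition 2 (answers).** The execution of a formula from a store $\sigma$ produces a sequence of *answers*. Each answer is a store extending $\sigma$, or *error*. An answer is *idle* if it equals $\sigma$.

1. An atom whose terms have values answers $\sigma$ if it is true, and nothing if it is false. An equation between an unassigned variable or auxiliary entry and a term with a value answers the extended store. Any other atom answers *error*. The empty conjunction answers $\sigma$.
2. $\psi\vee\chi$ gives the answers of $\psi$ and then those of $\chi$.
3. $\psi\wedge\chi$ executes $\psi$. Each store $\tau$ answered by $\psi$ is at once replaced by the answers of $\chi$ from $\tau$. Errors are passed on.
4. $\exists x\,\psi$ executes $\psi$ with $x$ fresh.
5. $\exists x\in[t_1..t_2]\,\psi$ and $\forall x\in[t_1..t_2]\,\psi$ answer *error* if a bound has no value. Otherwise they act as the disjunction, respectively the conjunction, of $\psi$ for $x=t_1,\dots,t_2$.
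6. $\neg\psi$ and $\psi\to\chi$ execute $\psi$ up to its first idle answer. If there is one, $\neg\psi$ answers nothing and $\psi\to\chi$ executes $\chi$. If $\psi$ has no answers at all, both answer $\sigma$. Otherwise both answer *error*. ⊠

Item 6 is the liberal rule from the appendix of Apt and Bezem. Their basic rule first checks that $\psi$ is closed and answers *error* if it is not. Our lower bounds allow any such preliminary check that inspects the store and a bounded number of cells.

**Definition 3 (time, space).** A *run* of a program starts from the store that holds only $n$. It *accepts* and stops at the first answer that is a store. Errors do not abort it. The program *decides* a property if it accepts exactly the inputs that have the property.

The *time* of a run is the number of executions of subformulas that it starts. The program has *space* $s=s(n)\ge\log_2 n$ if every store in every run on an input of size $n$ can be written with $s$ bits. ⊠

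Up to a constant factor, time counts the nodes visited by a depth-first search of the computation tree and of the subsidiary trees for negations and implications. Lean programs are those of space $n^{o(1)}$.

## 3 Lower and Upper Bounds

Throughout, $a$ is a random input whose cells are independent. They need not be identically distributed. We write $a(c)$ for the value of the cell $c$.

**Definition 4 (plant, spread, width).** A *plant* is a random sequence $(c_1,v_1),\dots,(c_m,v_m)$, independent of $a$, of distinct cells $c_e$ with possible values $v_e$. For $S\subseteq[m]$, the input $a^S$ arises from $a$ by writing $v_e$ into $c_e$ for all $e\in S$. For a function $g$ on inputs put

$$\partial_S\,g=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,g(a^B).$$

Positive numbers $W(S,j)$, for $S\subseteq[m]$ and $j\in[m]\setminus S$, are *spreads* of the plant if for all cells $\gamma_e$ and values $u_e$

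$$\Pr\big[c_e=\gamma_e\text{ for }e\in S\cup\{j\},\ v_e=u_e\text{ for }e\in S\big]\ \le\ \frac1{W(S,j)}\prod_{e\in S}\Pr[a(\gamma_e)=u_e].\tag{1}$$

Their *width* is

$$W=\min\ \max_{1\le t\le m}\ W(\{j_1,\dots,j_{t-1}\},j_t),\tag{2}$$

where the minimum is over all orderings $j_1,\dots,j_m$ of $[m]$. ⊠

**Theorem 1 (Planting).** *Let $\phi$ be a program of space $s$ whose expected time on $a$ is $T$. Let $f$ be the indicator function of the inputs that $\phi$ accepts. Then for every plant of length $m$ with spreads of width $W$,*

$$T\cdot s^{C}\ \ge\ W\cdot\Pr[\partial_{[m]}f\ne0].$$

*The constant $C$ depends only on $\phi$, $m$ and $\kappa$, and not on the interpretation.*

**Proof.** See Appendix, Subsections 8.1–8.3. ⊠

Note that $\partial_{[m]}f\neq0$ whenever $a^{[m]}$ is accepted and no $a^S$ with $S\ne[m]$ is. We now describe a class of specifications for which the bound is attained.

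**Definition 5 (query).** A *query* is a specification

$$\exists x_1\dots\exists x_k\ \big(R(x_1,\dots,x_k)\wedge a_1[\bar z_1]=y_1\wedge\dots\wedge a_m[\bar z_m]=y_m\big).$$

The $a_e$ are distinct input arrays. Each $y_e$ is one of the variables $x_i$ and each $\bar z_e$ is a list of them. We call the equations *lookups*, and require every variable to occur in one.

The built-in constraint $R$ is a nonempty subset of $[0..n^\kappa]^k$ that depends only on $n$ and keeps all indices within range. Its projection to a set $V$ of variables is $R_V$. We require $R$ to be *regular*: for each $V$, all elements of $R_V$ have equally many extensions in $R$. ⊠

Cartesian products of ranges are regular. So are solution sets of linear equations modulo an integer, and products of the two kinds. A relational atom is a lookup whose $y_e$ has range $\{1\}$. Thus all Boolean conjunctive queries without repeated relation symbols are included.

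**Definition 6 (random instance, scarcity).** In a *random instance* of a query the cells are independent, and each cell of $a_e$ takes each value in $R_{\{y_e\}}$ with the same probability $p_e>0$. Let $V(S)$ be the set of variables in the lookups $e\in S$, and put

$$N(S)=|R_{V(S)}|\prod_{e\in S}p_e,\qquad W(S,j)=|R_{V(S)\cup\bar z_j}|\prod_{e\in S}p_e .$$

The *width* $W$ of the instance is given by (2). Solutions are *scarce* if $N([m])\le2^{-m-1}N(S)$ for all $S\subsetneq[m]$. ⊠

Here $N(S)$ is the expected number of partial solutions of the lookups in $S$. Scarcity says that full solutions are rarer than partial ones. Some such condition is needed, since a search stops early when solutions abound.

Each ordering $j_1,\dots,j_m$ of the lookups gives a *backtracking program*. Its stage $t$ does three things:

1. It enumerates, by bounded existential quantification, the values of the unassigned variables of $\bar z_{j_t}$ that keep the valuation within a projection of $R$.
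2. It executes lookup $j_t$, as a test or as an assignment.
3. It tests that the valuation still lies in a projection of $R$.

Steps 1 and 3 use built-in symbols that do not depend on the input. When $R$ is a product of ranges, they are ordinary loops and range checks.

**Theorem 2 (Optimality of Backtracking).** *Fix a query, and consider random instances of width $W$ in which solutions are scarce.*

*(i) Some backtracking program decides the query in space $O(\log n)$ and expected time $O(W)$.*

*(ii) Every program that decides the query in space $s$ has expected time at least $W/s^{C}$, where $C$ depends only on the program, $m$ and $\kappa$.*

**Proof.** See Appendix, Subsection 8.4. ⊠

So among the infinitely many lean programs for the query, one of $m!$ obvious candidates is optimal up to a factor $n^{o(1)}$. Among programs of polylogarithmic space, it is optimal up to a polylogarithmic factor.

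## 4 Applications

A lower bound on expected time is also a lower bound on worst-case time. Below, $k\ge2$ is fixed, and the constants in $s^{O(1)}$ depend on the program.

### 4.1 Sums

Let $q=2^{k+1}n^k$. In *modular $k$-SUM* we are given arrays $a_1,\dots,a_k$, each with $n$ entries in $[0..q-1]$. We ask whether $a_1[i_1]+\dots+a_k[i_k]\equiv0\pmod q$ for some indices. Generate and test takes time $O(n^k)$.

**Corollary 1.** *Every program that decides modular $k$-SUM in space $s$ has expected time at least $n^k/s^{O(1)}$ on uniformly random inputs.*

**Proof.** Use the lookups $a_e[i_e]=y_e$, with $i_e\in[1..n]$ and the constraint $\sum_e y_e\equiv0\pmod q$. Then $p_e=1/q$. Any $k-1$ of the $y_e$ are unconstrained, so for $S\ne[k]$ we have $N(S)=n^{|S|}$ and $W(S,j)=n^{|S|+1}$. Further, $N([k])=n^k/q=2^{-k-1}$. Hence solutions are scarce and $W=n^k$. Apply Theorem 2. ⊠

### 4.2 Cliques

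Random graphs near the threshold are too sparse to force time $n^k$. Instead we encode sums in a graph, following the reduction of Abboud, Lewi and Williams (2014).

**Corollary 2.** *Every program that decides in space $s$ whether a graph on $n$ vertices, given by its adjacency matrix, has a $k$-clique takes worst-case time at least $n^k/\big(s^{O(1)}2^{O(\sqrt{\log n})}\big)$.*

**Proof.** Let $D=\lceil\sqrt{\log_2 n}\,\rceil$ and $b=\lceil(2^{k+1}n^k)^{1/D}\rceil$. Then $b=2^{O(\sqrt{\log n})}$ and $b^D=n^{O(1)}$. Give each vertex $x$ an independent uniform label $a[x]\in[0..b-1]^D$, coded as an integer. Fix $k$ disjoint parts of $n'=\lfloor n/k\rfloor$ vertices. A *solution* consists of one vertex from each part, with labels that sum to $0$ modulo $b$ in every coordinate.

Plant a solution at uniform positions, with labels $v_1,\dots,v_k$ uniform subject to this condition. Any $k-1$ of these labels are independent and uniform. So the numbers $n'^{\,|S|+1}$ are spreads, of width $n'^{\,k}$. For the same reason $a^S$ is uniform when $S\ne[k]$, and it then has a solution with probability at most $2^{-k-1}$. With probability at least $1/2$, none of these $a^S$ has a solution.

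The *type* of the plant consists of the integer vector $w=v_1+\dots+v_k$ and all inner products $\langle v_e,v_j\rangle$ and $\langle v_e,w\rangle$. The coordinates of $w$ are multiples of $b$ below $kb$. So the number of types is at most

$$M=k^D(kDb^2)^{k^2+k}=2^{O(\sqrt{\log n})}.$$

Fix a type such that, with probability at least $1/(2M)$, the plant has this type and no $a^S$ with $S\ne[k]$ has a solution.

Define a graph $G(a)$. Join $x$ in part $e$ to $y$ in part $j\ne e$ if all inner products among $a[x]$, $a[y]$ and $w$, including squared lengths, are those that the type prescribes for $v_e$, $v_j$ and $w$. A plant of this type gives a $k$-clique. Conversely, a $k$-clique has one vertex $x_e$ in each part. Expanding the square gives

$$\Big\|\sum_e a[x_e]-w\Big\|^2=\Big\|\sum_e v_e-w\Big\|^2=0,$$

so the clique is a solution.

In the given program, replace each access $g[x,y]$ to the adjacency matrix by $E(n,x,y,a[x],a[y])$, where the new built-in function $E$ gives the entries of $G(a)$. The new program runs on $a$ with the same time and stores as the old one on $G(a)$. It satisfies $\Pr[\partial_{[k]}f\ne0]\ge1/(2M)$. Apply Theorem 1. ⊠

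### 4.3 Randomization and Destructive Assignment

A *randomized program* has one more input array, whose polynomially many cells are filled independently at random.

**Corollary 3.** *Suppose that a randomized program of space $s$ tests whether $n$ numbers in $[1..n^3]$ are distinct, and is wrong with probability at most $1/10$ on each input. Then its expected time on uniformly random inputs is at least $n^2/s^{O(1)}$.*

**Proof.** Take two disjoint blocks of $\lfloor n/2\rfloor$ cells. Plant one common uniform value at a uniform position in each block. The numbers $\lfloor n/2\rfloor^{|S|+1}$ are spreads, of width $\lfloor n/2\rfloor^2$.

The three arrays $a^S$ with $S\ne[2]$ are uniform, and each has a repetition with probability at most $1/(2n)$. So with probability at least $1-3/(2n)-4/10>1/5$, they have no repetition and the program is right on all four arrays. In that case $\partial_{[2]}f\ne0$. Apply Theorem 1. ⊠

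For imperative programs this bound is false. Beame, Clifford and Machmouchi (2013) solve the problem in time $n^{3/2}(\log n)^{O(1)}$ and polylogarithmic space, using random tables. Chen, Jin, Williams and Wu (2022) do so with coin tosses only. Hence, at polylogarithmic space, the declarative language loses a factor $n^{1/2-o(1)}$ on a property that it can state in one line.

## 5 Relation to Other Approaches

### 5.1 Running Time versus Circuit Size

The closest work is that of Rossman (2008). He proved that constant-depth circuits for $k$-clique have size $\Omega(n^{k/4})$, and deduced that more than $\lfloor k/4\rfloor$ variables are needed to define it with arbitrary built-in predicates. Li, Razborov and Rossman (2017) extended the circuit bound to all patterns. Rossman (2018) and Kush and Rossman (2020) treated the size of constant-depth Boolean formulas. Recent size bounds for sums, orthogonal vectors and hypercliques are due to Lin (2026) and Chukhin (2026). From this line of work we take the idea of planting a solution and bounding sensitivity by random restrictions.

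Size bounds count every gate, whereas a run pays only for the part of the formula that it enters. The difference can be large. Consider paths of length $k$ in a random layered graph with edge probability $n^{-1-1/k}$. Constant-depth Boolean formulas need size $n^{\Omega(\log k)}$ (Rossman 2018), yet backtracking along the path takes expected time $O(n^2)$.

Our proof therefore differs in two ways. Lemma 2 charges a state only in proportion to the probability that it is visited. Lemma 3 exploits the sequential reading of the input, which leads to orderings and to the exact exponent. Orderings play a similar role for monotone algebraic branching programs in Komarath, Pandey and Rahul (2022).

### 5.2 Relation to Time-Space Trade-offs

For element distinctness, Yao (1994) proved a nearly quadratic trade-off for programs that can only compare entries. For programs with arbitrary operations, Beame, Saks, Sun and Vee (2003) proved the time bound $\Omega\big(n\sqrt{\log(n/s)/\log\log(n/s)}\big)$. We also allow arbitrary operations, but restrict the control structure to that of a formula. This restriction yields polynomial bounds of every degree.

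### 5.3 Relation to Query Optimization

Atserias, Grohe and Marx (2013) showed that on random databases, projections can be removed from a join-project plan at small expected cost. That result compares plans built from joins and projections. Theorem 2 compares backtracking with all lean programs, including those with negation, universal quantification and arithmetic.

## 6 Example: Finding a Tree in a Graph

The program by which Apt and Bezem partition a rectangle into squares keeps auxiliary arrays that their specification does not mention. The following example shows how much such arrays can be worth.

*Tree query.* Take the complete ternary tree of height $H\ge1$. For each edge $uv$ we are given an $n\times n$ array $a_{uv}$ of bits. Decide whether there are values $x_u\in[1..n]$, one for each vertex, with $a_{uv}[x_u,x_v]=1$ for all edges.

**Corollary 4.** *For fixed $H$, the tree query is decided by a program with auxiliary arrays in time $O(n^2)$. Every program that decides it in space $s$ takes worst-case time at least $n^{H/4}/s^{O(1)}$.*

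**Proof.** The upper bound is the method of Yannakakis (1981). Introduce an auxiliary array $b_u$ for each vertex $u$. Let $\chi_u(i)$ be the conjunction, over the children $v$ of $u$, of

$$\neg\neg\,\exists j\in[1..n]\ (a_{uv}[i,j]=1\wedge b_v[j]=1).$$

The double negation stops the search at the first witness. Conjoin, from the leaves upward, the formulas

$$\forall i\in[1..n]\ \big((\chi_u(i)\to b_u[i]=1)\wedge(\neg\chi_u(i)\to b_u[i]=0)\big).$$

Each has exactly one answer and takes time $O(n^2)$. It sets $b_u[i]=1$ exactly when the subtree at $u$ has a solution with $x_u=i$. Finish with $\exists i\in[1..n]\ b_{\rm root}[i]=1$.

For the lower bound we use a weighting from Kush and Rossman (2020). With $m$ the number of edges, put

$$p_{uv}=2^{-m-1}\,n^{-1/\deg u-1/\deg v}.$$

For a set $S$ of edges, let $\deg_S u$ count the edges of $S$ at $u$. Then

$$N(S)=2^{-(m+1)|S|}\,n^{\Delta(S)},\qquad \Delta(S)=\sum_{u:\ \deg_S u>0}\Big(1-\frac{\deg_S u}{\deg u}\Big).$$

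Since $\Delta(S)\ge0=\Delta([m])$, solutions are scarce. Call a vertex *open* for $S$ if it has an edge in $S$ and an edge outside $S$. Each open vertex contributes at least $1/4$ to $\Delta(S)$, and $W(S,j)\ge N(S)$. By Theorem 2 it suffices to show that every ordering of the edges has a prefix with $H$ open vertices.

This is the usual pathwidth argument. For $H=1$ take the first edge. For $H>1$, choose by induction, for each of the three subtrees below the root, a prefix for which $H-1$ of its vertices are open within that subtree. Consider the middle one of these three prefixes. It contains an edge of one of the other two subtrees and misses an edge of the remaining one. The tree stays connected when the middle subtree is removed, so there is an open vertex outside that subtree. ⊠

## 7 Future Work

*Worst-case exponents.* Theorem 2 is exact for random instances, and Corollary 2 gives the worst-case exponent of cliques. We have not determined the worst-case exponent of every query. In particular, we do not know whether it is unbounded for paths of increasing length.

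*Larger stores.* The exponent $C$ in Theorem 1 grows with the nesting depth of the program. The bounds therefore say little when the space is a substantial power of $n$. The exact trade-off in that range remains open.

*Recursion.* A tail-recursive procedure can imitate a loop with destructive assignment. In view of Subsection 4.3, Theorem 1 cannot hold for unrestricted recursion with our measure of space. It would be interesting to know which restricted forms of recursion preserve it.

## 8 Appendix

### 8.1 From Formulas to Branching Programs

**Definition 7 (shallow branching program).** A *branching program* is a finite acyclic directed graph with a start node and an end node. A *reading node* names a cell and has a successor for each possible value of that cell. Every other node except the end has one successor, and may be labelled with an answer. An input determines a path from the start to the end. We write $h_\nu$ for the indicator function of the inputs whose path visits the node $\nu$.

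A *circuit* has AND and OR gates of unbounded fan-in, and free negations. Its inputs are arbitrary predicates of single cells. A branching program is *$(d,\ell)$-shallow* if it has at most $2^\ell$ nodes and each $h_\nu$ has a circuit of depth at most $d$ with at most $2^\ell$ gates. ⊠

**Lemma 1.** *Let $\phi$ be a program of space $s$. For each $n$ there is an $(O(1),s^{O(1)})$-shallow branching program with a node that is visited exactly when $\phi$ accepts. On each input it visits at most a constant times as many reading nodes as $\phi$ takes steps. The constants depend only on $\phi$ and $\kappa$.*

The main difficulty is that a universal quantifier can leave a choice point in every iteration. The backtracking stack may then be far longer than $s$, so it cannot be kept in the nodes.

**Proof.** In this proof, *shallow* means $(O(1),s^{O(1)})$-shallow. Two operations preserve this property.

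*Calls.* Let some non-reading nodes of uniformly shallow programs call other such programs, with chains of calls of length $O(s)$. A called program runs to its end, and the caller then proceeds to the successor of the calling node. Expand all calls by inserting fresh copies. A node of the result is a sequence of $O(s)$ original nodes. It is visited exactly when each member is visited in its own program. So the depth grows by one, and $\ell$ is multiplied by $O(s)$.

*Switches.* Given a set $X$ of nodes, take two copies of the program. Pass from the first copy to the second on leaving a node of $X$, and join the two ends to a new end. The second copy of $\nu$ is visited exactly when $h_\nu=1$ and $h_\mu=1$ for some $\mu\in X$ that precedes $\nu$ in a fixed topological order. The first copy is visited when $h_\nu=1$ and there is no such $\mu$. So the result is shallow. If the second copy is replaced by a single exit node, we say that the program is *stopped at $X$*.

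Next, modify the mechanism so that it answers *error* whenever a store of more than $s$ bits would arise. If a loop counter causes this, the remaining iterations are dropped. No run of $\phi$ changes, and every loop now has $2^{O(s)}$ iterations.

By induction on the subformula $\psi$ we construct, for every store $\sigma$, a shallow program $G(\psi,\sigma)$. On every input it has two properties.

**(a)** The labels that it visits are the answers of $\psi$ from $\sigma$, in order, except that an answer equal to an earlier one may be omitted.

**(b)** Up to any label, or up to its end, it reads at most a constant times as often as the execution of $\psi$ does up to the corresponding point.

*Atoms.* An atom reads boundedly many cells. Use a decision tree of bounded depth, which has $n^{O(1)}\le2^{O(s)}$ nodes, and label its leaves with the answers. Quantifier bounds and preliminary checks are evaluated by such trees too, with calls at the leaves.

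*Disjunction and existential quantifiers.* Call the programs for the alternatives one after another, and delete the bound variable from the labels.

*Conjunction.* For $\psi\wedge\chi$, replace each label $\tau\ne$ *error* of $G(\psi,\sigma)$ by a call of $G(\chi,\tau)$. An omitted repetition of $\tau$ would have produced only repeated answers, so (a) holds.

*Negation and implication.* Switch $G(\psi,\sigma)$ at its labelled nodes, stop the result at the idle labels, and erase all labels. By (a), the three exits correspond to the three cases in item 6 of Definition 2. Attach the required label or call to each exit.

Property (b) is inherited in all these cases.

*Bounded universal quantifier.* Let the body be $\psi$, and let the counter $x$ have last value $i_1$. We construct a program $L(i,\sigma)$ for the iterations $i,\dots,i_1$ started from $\sigma$. For $i>i_1$ it just answers $\sigma$.

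Otherwise, for $i\le j\le i_1$, let $G_j$ be $G(\psi,\sigma\cup\{x/j\})$ with $x$ deleted from the labels. Form two programs.

- $F_j$ is $G_j$ stopped at its idle labels. It has an *idle exit*, and an *exhausted exit* taken when there is no idle answer.
- $B_j$ is $G_j$ switched at its idle labels, with all labels of the first copy erased.

In both, erase the idle labels, keep the remaining *error* labels, and replace each remaining store $\tau$ by a call of $L(j+1,\tau)$. Thus $F_j$ handles the answers before the first idle one. The program $B_j$ repeats that part silently, without its calls, and then handles the later answers that are not idle.

The program $L(i,\sigma)$ runs $F_i,F_{i+1},\dots$ as long as they take their idle exits. If some $F_j$ is exhausted, it continues with $B_{j-1},\dots,B_i$. If none is, it answers $\sigma$ and continues with $B_{i_1},\dots,B_i$. One copy of each $F_j$ and $B_j$ suffices.

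This is the order in which the mechanism backtracks, except that only the first idle answer of an iteration is continued. A later idle answer would repeat the remaining iterations from the same store. So (a) holds, by downward induction on $i$. Each read of $G_j$ is made at most twice, and never before the mechanism has made the corresponding read. So (b) holds with twice the constant of $\psi$.

It remains to check shallowness. First leave the calls of $L$ unexpanded. A node of $F_j$ is visited exactly when it is visited in $F_j$ and $F_i,\dots,F_{j-1}$ take their idle exits. The same holds for a node of $B_j$, with $F_i,\dots,F_j$. Hence this program is shallow. Each call of $L$ properly extends the store, and a store has at most $s$ entries. So chains of calls have length at most $s+1$, and the expanded program is shallow too.

Finally, take $G(\phi,\sigma)$ for the initial store $\sigma$, and stop it at the labels that are stores. The new exit is the required node. Each step of $\phi$ reads boundedly many cells, so (b) gives the bound on reads. ⊠

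### 8.2 Derivatives of Small-Depth Circuits

A *$p$-random restriction* independently leaves each Boolean variable free with probability $p$, and otherwise gives it a uniform value. We use the switching lemma of Håstad (1986) in the form given by O'Donnell (2014, Section 4.4):

> Under a $p$-random restriction, a DNF or CNF of width $w$ has decision-tree depth at least $t$ with probability at most $(5pw)^t$.

Apply it $d$ times with $w=t$ and $p=1/(10t)$, once for each level of a circuit of depth $d$. A gate whose arguments have decision trees of depth $t$ is a DNF or CNF of width $t$. So a union bound over the gates gives:

> (∗) Under a $(10t)^{-d}$-random restriction, a circuit of depth $d$ with at most $2^\ell$ gates has a decision tree of depth at most $t$, except with probability $2^{\ell-t}$.

Let $a'$ be an independent copy of $a$. For a set $U$ of cells, define $\partial'_U h$ by the alternating sum of Definition 4, taken over the subsets of $U$, with the new values coming from $a'$.

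**Lemma 2.** *Suppose that there are at most $2^\ell$ cells, and that $h$ has a circuit of depth $d$ with at most $2^\ell$ gates, where $\ell$ is a positive integer. Then for $0\le r\le m$,*

$$\sum_{|U|=r}\Pr[\partial'_Uh\ne0]\ \le\ K\,\big(\Pr[h(a)=1]+2^{-\ell}\big),$$

*where $K=O(\ell^{\,m(d+1)})$, with a constant that depends only on $m$ and $d$.*

**Proof.** If $\partial'_Uh\ne0$, then $h$ equals $1$ at one of the $2^r$ inputs in the sum, say the one for $B\subseteq U$. Exchanging $a$ and $a'$ on $B$ preserves their joint distribution. It turns this input into $a$ and changes $\partial'_Uh$ at most in sign. Hence

$$\Pr[\partial'_Uh\ne0]\le2^r\,\Pr[h(a)=1,\ \partial'_Uh\ne0].\tag{3}$$

Generate $(a,a')$ as follows. Draw independent copies $x^0,x^1$ of the input and a uniform bit $z_c$ for each cell $c$. Put $a(c)=x^{z_c}(c)$ and $a'(c)=x^{1-z_c}(c)$. For fixed $x^0,x^1$, the value $h(a)$ is a Boolean function $F(z)$ with a circuit of the same depth and size. Taking a cell from $a'$ amounts to flipping its bit.

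Let $t=(m+2)\ell$ and $p=(10t)^{-d}$. Let the set $J$ contain each cell independently with probability $p$. Fixing $z$ outside $J$ is a $p$-random restriction of $F$. Let $Y$ count the sets $U\subseteq J$ of size $r$ with $\partial'_Uh\ne0$. Since $J$ is independent of $(a,a')$,

$$\mathbb E[h(a)\,Y]=p^r\sum_{|U|=r}\Pr[h(a)=1,\ \partial'_Uh\ne0].\tag{4}$$

Suppose that the restricted function has a decision tree of depth at most $t$. We claim that $Y\le(2^rt)^r$. Let $U$ be counted by $Y$, and let $U_0\subsetneq U$. Flip all subsets of $U_0$ in $z$, and consider the paths that the resulting points follow in the tree. One of these paths must query a cell of $U\setminus U_0$. Otherwise flipping cells of $U\setminus U_0$ would change no term, and the alternating sum would vanish. So $U$ can be built one cell at a time, with at most $2^rt$ choices at each step. This proves the claim.

In every case $Y\le2^{m\ell}$. By (∗),

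$$\mathbb E[h(a)\,Y]\le(2^rt)^r\Pr[h(a)=1]+2^{m\ell}\,2^{\ell-t},$$

and the last term equals $2^{-\ell}$. Together with (3) and (4), this gives the lemma with $K=2^m(2^mt)^m(10t)^{dm}$. ⊠

### 8.3 Proof of the Planting Theorem 1

**Lemma 3.** *Fix a branching program, an input and an outcome of the plant. Suppose that $S\ne\emptyset$ and that $\partial_Sh_\nu\ne0$ for some node $\nu$. Then there are $j\in S$ and a node $\mu$ that reads $c_j$ such that $\partial_{S\setminus\{j\}}h_\mu\ne0$.*

**Proof.** Take the first such $\nu$ in a topological order. It is not the start node, whose function is constant. An input follows a single path, so

$$h_\nu=\sum_\mu h_\mu\,g_\mu .$$

Here $\mu$ ranges over the predecessors of $\nu$, and $g_\mu$ indicates that the input selects the step from $\mu$ to $\nu$. Hence $\partial_S(h_\mu g_\mu)\ne0$ for some $\mu$, while $\partial_Sh_\mu=0$ by the choice of $\nu$.

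It follows that $g_\mu$ is not constant on the inputs $a^B$ with $B\subseteq S$. So $\mu$ reads $c_j$ for some $j\in S$. Let $g_\mu(a^B)$ equal $g_1$ when $j\in B$, and $g_0$ otherwise. Then

$$0\ne\partial_S(h_\mu g_\mu)=g_1\,\partial_Sh_\mu+(g_1-g_0)\,\partial_{S\setminus\{j\}}h_\mu ,$$

and the first summand is zero. ⊠

Now take the branching program of Lemma 1. It is $(d,\ell)$-shallow with $d=O(1)$ and $\ell=s^{O(1)}$. Enlarge $\ell$, if necessary, so that there are at most $2^\ell$ cells. The function $f$ is one of the $h_\nu$, and

$$\sum_{\mu\text{ reading}}\Pr[h_\mu(a)=1]=O(T).\tag{5}$$

For $j\notin S$, let $A(S,j)$ be the event that some node $\mu$ reads $c_j$ and has $\partial_Sh_\mu\ne0$. To bound its probability, sum over the node $\mu$, over distinct cells $\gamma_e$, and over values $u_e$, for $e\in S$. In each term, take $\gamma_j$ to be the cell read by $\mu$.

The plant is independent of $a$, so we may apply (1) to each term. The product in (1) is the probability that $a'$ has the values $u_e$ at the cells $\gamma_e$. Each set of $|S|$ cells arises from at most $m!$ sequences. Therefore

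$$\Pr[A(S,j)]\ \le\ \frac{m!}{W(S,j)}\sum_{\mu\text{ reading}}\ \sum_{|U|=|S|}\Pr[\partial'_Uh_\mu\ne0]\ \le\ \frac{m!\,K\,(O(T)+1)}{W(S,j)}.$$

The second inequality uses Lemma 2, equation (5), and the bound $2^\ell$ on the number of nodes.

Suppose that $\partial_{[m]}f\ne0$. Applying Lemma 3 $m$ times gives an ordering $j_1,\dots,j_m$ such that $A(\{j_1,\dots,j_{t-1}\},j_t)$ holds for every $t$. By (2), one of these events has spread at least $W$. There are at most $m2^m$ pairs $(S,j)$, so

$$\Pr[\partial_{[m]}f\ne0]\ \le\ \frac{m\,2^m\,m!\,K\,(O(T)+1)}{W}.$$

Since $K=s^{O(1)}$, $s\ge2$ and $T\ge1$, the theorem follows. ⊠

### 8.4 Proof of the Optimality Theorem 2

(i) Take an ordering that attains the minimum in (2), and let $S=\{j_1,\dots,j_{t-1}\}$. The backtracking program executes lookup $j_t$ at most once for each element of $R_{V(S)\cup\bar z_{j_t}}$ that satisfies the lookups in $S$. The arrays are distinct, so a given element does so with probability $\prod_{e\in S}p_e$. The expected number of these executions is thus at most $W(S,j_t)\le W$.

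The remaining work is proportional to the number of lookups executed. The program accepts exactly when a solution exists, and its store holds boundedly many numbers of size $n^{O(1)}$.

(ii) Choose $x\in R$ uniformly. Let $c_e$ be the cell $a_e[\bar z_e]$ and $v_e$ the value of $y_e$ under $x$. The event in (1) fixes $x$ on $V(S)\cup\bar z_j$. By regularity it has probability at most $1/|R_{V(S)\cup\bar z_j}|$. It is impossible unless each $u_e$ lies in $R_{\{y_e\}}$ and each $\gamma_e$ is a cell of $a_e$. In that case the right side of (1) equals this same number. So the $W(S,j)$ of Definition 6 are spreads.

The input $a^{[m]}$ has the solution $x$. Suppose that some $a^S$ with $S\ne[m]$ has a solution $x'$. Let $B$ consist of those $e\in S$ for which lookup $e$ under $x'$ reads the cell $c_e$. Then $x'$ agrees with $x$ on $V(B)$, and it satisfies the lookups outside $B$ already in $a$.

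By regularity, $|R|/|R_{V(B)}|$ elements of $R$ agree with $x$ on $V(B)$. So the probability that such $S$ and $x'$ exist is at most

$$\sum_{B\subsetneq[m]}\frac{|R|}{|R_{V(B)}|}\prod_{e\notin B}p_e\ =\ \sum_{B\subsetneq[m]}\frac{N([m])}{N(B)}\ \le\ \frac12,$$

by scarcity. Hence $\Pr[\partial_{[m]}f\ne0]\ge1/2$ for every program that decides the query, and Theorem 1 applies. ⊠
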